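\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\A}{{\cal A}}
\newcommand{\D}{{\cal D}}
\newcommand{\bs}{\mathbf s}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Super Greedy Algorithms with Best Selection:\\ the Exponent $1/6$ and the Golden Ratio\thanks{\it Math Subject Classifications. primary: 41A65; secondary: 41A25, 41A46.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Temlyakov showed that taking $s\le(2M)^{-1}$ elements of an $M$-coherent dictionary per iteration gains a factor $s^{-1/2}$ in the error bound on $A_1(\D)$. We study how much larger blocks can give when the $m$th iteration subtracts a \emph{best} $s_m$-term approximant of the residual. For $s_m=s$ the gain persists while $(s-1)M\le c<1$ and is lost at $(s-1)M=1$. For $s_m=\lceil\ln^2(m+1)\rceil$ the worst-case exponent is exactly $1/6$, which is worse than that of the Pure Greedy Algorithm. For $s_m=\lceil m^p\rceil$, $p>0$, the exponent in the number $N$ of terms is at most $1/6$. For $s_m=\lceil q^m\rceil$ the optimal rate $N^{-1/2}$ holds for all dictionaries if $q$ exceeds the golden ratio and $q\ne2$. It fails by exactly $(\ln N)^{1/2}$ at $q=2$, fails by a power of $N$ at the golden ratio, and holds again for $1.466\le q\le1.48$.
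\end{abstract}

\section{Introduction. Best Super Greedy Algorithm}

This paper concerns the limits of a phenomenon found by Liu and Temlyakov \cite{LT}: a greedy expansion becomes more accurate if each iteration uses a block of dictionary elements. Their proof shows that, for blocks of size at most $(2M)^{-1}$, the largest inner products single out a block which is almost as good as the best one. It is natural to expect that with the best block itself the restriction on the size can be dropped, and that growing blocks will improve the rate of convergence. We show that the first expectation is false, and that the second depends on the growth in a delicate way.

We use the notation of \cite{LT}. A dictionary $\D$ is a set of unit vectors with dense span in a real Hilbert space $H$. It is $M$-coherent if
$$
M(\D):=\sup\{|\ip{\varphi}{\psi}|:\varphi,\psi\in\D,\ \varphi\ne\psi\}\le M.
$$
By $\A_1(\D,B)$ we denote the closure of the set of finite sums $\sum c_kg_k$ with $g_k\in\D$ and $\sum|c_k|\le B$. We put $A_1(\D):=\A_1(\D,1)$. Let $\Sigma_s$ be the set of linear combinations of at most $s$ elements of $\D$, and let $\D^s$ be the dictionary of all unit vectors in $\Sigma_s$.

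Given a sequence $\bs=\{s_m\}_{m\ge1}$ of natural numbers, put $N_0:=0$ and $N_m:=s_1+\dots+s_m$. We study the following Best Super Greedy Algorithm.

\medskip
{\bf BSGA($\bs$).} Set $f_0:=f$. For $m\ge1$ do the following.
\begin{itemize}
\item[(1)] Among the subspaces spanned by at most $s_m$ elements of $\D$, choose a subspace $F_m$ that maximizes the norm of the orthogonal projection $P_{F_m}(f_{m-1})$.
\item[(2)] Set $h_m:=P_{F_m}(f_{m-1})$ and $f_m:=f_{m-1}-h_m$.
\item[(3)] The approximant is $G_m:=h_1+\dots+h_m\in\Sigma_{N_m}$.
\end{itemize}
Our upper bounds hold for every realization that exists. In our examples the maxima in (1) are attained.

For $s_m=1$ this is the Pure Greedy Algorithm (PGA). For $s_m=s$ it is the PGA with respect to $\D^s$. This case was introduced by Temlyakov \cite{T1}, who showed that it has a saturation property, like the PGA.

Let $\Gamma(m,\epsilon)$ be the supremum of the errors after $m$ iterations of the PGA, taken over all $H$ and $\D$, all $f\in A_1(\D)$ with $\|f\|\le\epsilon$, and all realizations. Put $\gamma(m):=\Gamma(m,1)$. DeVore and Temlyakov \cite{DT} proved that $\gamma(m)\le m^{-1/6}$. Their proof gives $\Gamma(m,\epsilon)\le\epsilon^{2/3}m^{-1/6}$; see \cite{T2}, where bounds involving both norms of $f$ are studied. The exponent $1/6$ is not sharp for the PGA. Sil'nichenko \cite{S} proved
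\begin{equation}\label{sil}
\gamma(m)\le Cm^{-\alpha_0},\qquad \alpha_0\approx0.182,
\end{equation}
and Klusowski and Siegel \cite{KS}, improving on \cite{LiT,Li}, showed that $\alpha_0$ cannot be increased.

The Super Greedy Algorithm of \cite{LT} uses in step (1) the $s$ elements $g$ with the largest $|\ip{f_{m-1}}{g}|$. By Theorem 1.1 of \cite{LT}, for $s\le(2M)^{-1}$ its error on $A_1(\D)$ is at most
\begin{equation}\label{lt}
Cs^{-1/2}\gamma(m-1,r),\qquad r=\Big(\frac{1-Ms}{1+Ms}\Big)^{1/2}.
\end{equation}
Here $\gamma(m,r)$ is the analogue of $\gamma(m)$ for the Weak Greedy Algorithm with weakness parameter $r$. Our first theorem shows how far such a bound extends under best selection. Let $E(m,s,M)$ be the supremum of $\|f_m\|$ for the BSGA with $s_1=s_2=\dots=s$, over all $M$-coherent $\D$, all $f\in A_1(\D)$ and all realizations.

\begin{thm}\label{const}
Let $s\ge2$ and $m\ge1$.
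\begin{itemize}
\item[(i)] If $\Delta:=1-(s-1)M>0$, then $E(m,s,M)\le28(\Delta s)^{-1/2}\gamma(m-1)$.
\item[(ii)] If $(s-1)M\ge1$, then
$$
\tfrac14\Gamma(m-1,s^{-1/2})\le E(m,s,M)\le2\Gamma(m-1,s^{-1/2}).
$$
In particular, in this case $E(m,s,M)\ge s^{-1/2}/6$ for $m\le s/2+1$.
\item[(iii)] If $s_1=\lfloor s/2\rfloor$ and $s_2=s_3=\dots=s$, then for every dictionary $\D$ and every $f\in A_1(\D)$ we have $\|f_m\|\le3s^{-1/2}\gamma(m-1)$.
\end{itemize}
\end{thm}

One iteration always gives the error $s^{-1/2}$. Part (ii) says that, once $(s-1)M\ge1$, the next $s/2$ iterations, which use about $s^2/2$ elements, may fail to improve its order. Thus a bound of the form $Cs^{-1/2}\gamma(m-1)$ is then false. By (iii), the cause is that the first iteration is too greedy.

\section{Best Super Greedy Algorithm with Growing Blocks}

We now come to the main results. The benchmark is $N_m^{-1/2}$, the worst-case order of best $N_m$-term approximation on $A_1(\D)$.

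\begin{thm}\label{slow}
{\rm(i)} For every nondecreasing $\bs$, every dictionary $\D$ and every $f\in A_1(\D)$, the BSGA($\bs$) satisfies $\|f_m\|\le(m+1)^{-1/6}$.

{\rm(ii)} For every $\alpha\in(1/6,1/2)$ there is $\eta>0$ with the following property. Let $\bs$ be nondecreasing and let
\begin{equation}\label{cond}
\sum_{j>m:\ s_j=s_{m+1}}s_j\le\eta N_m\qquad\text{for all large }m.
\end{equation}
Then for every $M>0$ there are an $M$-coherent dictionary $\D$, an element $f\in A_1(\D)$ and $c>0$ such that the residuals of the BSGA($\bs$) are uniquely determined and $\|f_m\|=cN_m^{-\alpha}$ for all large $m$.
\end{thm}

For a strictly increasing sequence, (\ref{cond}) means $s_{m+1}\le\eta N_m$. The condition holds with every $\eta>0$ for $s_m=\lceil m^p\rceil$, $p>0$, and for $s_m=\lceil\ln^p(m+1)\rceil$, $p>1$. Indeed, in both cases $N_m\asymp ms_{m+1}$, and $s_j=s_{m+1}$ implies $j=m+o(m)$.

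Let $\alpha(\bs,M)$ be the supremum of those $\alpha$ for which $\|f_m\|=O(N_m^{-\alpha})$ for all $M$-coherent $\D$, all $f\in A_1(\D)$ and all realizations. Theorem \ref{slow} gives the following assertion.

\begin{cor}\label{cor}
Let $M>0$. If $s_m=\lceil\ln^p(m+1)\rceil$ with $p>1$, then $\alpha(\bs,M)=1/6$. If $s_m=\lceil m^p\rceil$ with $p>0$, then $\alpha(\bs,M)\le1/6$.
\end{cor}

So the exponent of DeVore and Temlyakov is exact for these slowly growing blocks. For example, with $s_m=\lceil\ln^2(m+1)\rceil$ the error can have order $(m\ln^2m)^{-0.17}$. By (\ref{sil}), this exceeds by a power of $m$ the worst error of the PGA, which takes only one element per iteration.

Next we consider geometric growth. For $L=0,1,\dots$ let $q_L>1$ be the root of $q^L(q-1)=1$. Thus
$$
q_0=2,\qquad q_1=\frac{1+\sqrt5}2,\qquad q_2=1.4655\ldots
$$

\begin{thm}\label{geom}
Let $s_m=\lceil q^m\rceil$, $q>1$.
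\begin{itemize}
\item[(i)] If $q\in(q_2,1.48]\cup(q_1,2)\cup(2,\infty)$, then $\|f_m\|\le C(q)N_m^{-1/2}$ for every dictionary $\D$ and every $f\in A_1(\D)$.
\item[(ii)] If $q=2$, then $\|f_m\|\le C(\ln N_m/N_m)^{1/2}$ for every $\D$ and every $f\in A_1(\D)$. For every $M>0$ this order is attained for some $M$-coherent $\D$ and some $f\in A_1(\D)$.
\item[(iii)] For each $L\ge1$ there is $q_L'\in(1,q_L)$ such that for every $q\in(q_L',q_L]$ and every $M>0$ there are $\alpha<1/2$, an $M$-coherent $\D$ and $f\in A_1(\D)$ with $\|f_m\|\asymp N_m^{-\alpha}$.
\end{itemize}
In the examples of {\rm(ii)} and {\rm(iii)} the residuals are uniquely determined.
\end{thm}

The case $q>2$ is easy, because one iteration can cancel all the previous ones. The theorem shows that this is not necessary: the largest $q$ for which a power of $N_m$ can be lost is exactly the golden ratio. It also shows that the rate in terms of $N_m$ is not monotone in $q$, and that there is a second sharp transition at $q_2$.

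By Theorem \ref{slow}, a power is also lost for all $q$ close to $1$. We do not classify the remaining $q<q_1$, and we do not find the exact exponent for $s_m=\lceil m^p\rceil$. The constants in the lower bounds of Theorems \ref{slow} and \ref{geom} depend on $\bs$, $M$ and $\alpha$.

As in the lower bounds for the PGA in \cite{LiT,Li,KS}, we build the dictionary around prescribed residuals. We attach each increment $h_j$ to a regular simplex with $s_j$ vertices, so that $h_j$ is of use only when all $s_j$ vertices are selected. Throughout the paper we write
$$
h_j:=f_{j-1}-f_j,\qquad \rho_j:=\|h_j\|,\qquad z_j:=h_j/\rho_j,\qquad a_j:=\|f_j\|^2.
$$
Let $I=\{n+1,n+2,\dots\}$, $n\ge0$, be a finite or infinite interval of integers. We call vectors $f_n$ and $f_j$, $j\in I$, a \emph{chain} if $h_j\ne0$ and $f_j\perp h_j$ for all $j\in I$. In a chain $a_{j-1}-a_j=\rho_j^2$.

\begin{lem}\label{L1}
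Let a chain and a set $\D_0$ of unit vectors be given in a Hilbert space $H_0$, with $f_n$ in the closed span of $\D_0$. Let $s_j\ge2$, $j\in I$, be nondecreasing. Call a triple $(m,J,\Lambda)$ allowed if
$$
m+1\in I,\quad J\subset\{j\in I:s_j<s_{m+1}\},\quad\Lambda\subset\D_0,\quad|\Lambda|+\sum_{j\in J}s_j\le s_{m+1}.
$$
Let $p(m,J,\Lambda)$ be the norm of the projection of $f_m$ onto the span of $\Lambda$ and $\{h_j\}_{j\in J}$. Assume that
\begin{itemize}
\item[(A)] $|\ip{f_m}{z_j}|\le\rho_{m+1}$ whenever $j,m+1\in I$, $j\ne m+1$ and $s_j=s_{m+1}$;
\item[(B)] for each $j\in I$, the supremum $\kappa_j$ of $p(m,J,\Lambda)^2/\rho_{m+1}^2$ over allowed triples with $j\notin J$ is less than $1$.
\end{itemize}
Then there is a dictionary $\D\supset\D_0$ with $M(\D)\le\max\{M(\D_0),(s_{n+1}-1)^{-1}\}$ for which $h_{m+1}$ is a best $s_{m+1}$-term approximant of $f_m$ whenever $m+1\in I$. This approximant is unique if the inequalities in {\rm(A)} are strict.
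\end{lem}

\begin{proof}
For $j\in I$ take unit vectors $w_{j,1},\dots,w_{j,s_j}$ with pairwise inner products $-1/(s_j-1)$. Their sum is zero. Let their spans $W_j$ be orthogonal to each other and to $H_0$. With $0<\epsilon_j\le1/s_j$ to be chosen, put
$$
\D_j:=\Big\{\frac{\epsilon_jz_j+w_{j,i}}{(1+\epsilon_j^2)^{1/2}}:1\le i\le s_j\Big\},\qquad \D:=\D_0\cup\bigcup_{j\in I}\D_j.
$$
Let $H$ be the closed span of $\D$. An element of $\D_j$ has inner product at most $1/(s_j-1)$ in absolute value with every other element of $\D$. This gives the bound on $M(\D)$.

We have $\spn\D_j=\spn(z_j)\oplus W_j$. A combination of a proper subset of $\D_j$ has the form $\tau z_j+w$, where $w=\sum_ic_iw_{j,i}$, some $c_i$ is zero, and $\tau=\epsilon_js_j\bar c$ with $\bar c:=s_j^{-1}\sum_ic_i$. Since $\|w\|^2=\frac{s_j}{s_j-1}\sum_i(c_i-\bar c)^2\ge\bar c^{\,2}$, we get
\begin{equation}\label{part}
|\tau|\le\epsilon_js_j\|w\|.
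\end{equation}

Let $\Omega\subset\D$ and $|\Omega|\le s_{m+1}$. If $\Omega=\D_j$ with $s_j=s_{m+1}$, then the projection of $f_m$ onto $\spn\Omega$ is $\ip{f_m}{z_j}z_j$. It equals $h_{m+1}$ for $j=m+1$ and is controlled by (A) for the other $j$.

For any other $\Omega$, put $J:=\{j\in I:\D_j\subset\Omega\}$ and $\Lambda:=\Omega\cap\D_0$. The triple $(m,J,\Lambda)$ is allowed, and $p:=p(m,J,\Lambda)<\rho_{m+1}$ because $m+1\notin J$. Let $V$ be the span of $\Lambda$ and $\{h_j\}_{j\in J}$, and let $r:=f_m-P_V(f_m)$. Each $y\in\spn\Omega$ is a finite sum $v+\sum_{j\notin J}\tau_jz_j+\sum_jw_j$, where $v\in V$, $w_j\in W_j$, and (\ref{part}) holds for $j\notin J$. Therefore
\begin{align*}
\|f_m-y\|^2&\ge\|r\|^2-2\sum_{j\notin J}\tau_j\ip r{z_j}+\sum_{j\notin J}\|w_j\|^2\\
&\ge a_m-p^2-\sum_{j\notin J}(\epsilon_js_j)^2\ip r{z_j}^2.
\end{align*}
Fix $j$. If $m+1\ge j$, then $|\ip{f_m}{z_j}|\le\rho_{m+1}$ by (A), (B) and the definition of a chain, so $|\ip r{z_j}|\le2\rho_{m+1}$. For the finitely many other $m$ we have $|\ip r{z_j}|\le\|f_m\|$. Hence $|\ip r{z_j}|\le B_j\rho_{m+1}$ for all allowed triples, where $B_j$ depends only on $j$ and the chain.

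Choose $\epsilon_j$ so that $(\epsilon_js_jB_j)^2\le2^{-j-1}(1-\kappa_j)$. For $j\notin J$ we have $(1-\kappa_j)\rho_{m+1}^2\le\rho_{m+1}^2-p^2$. Thus
$$
\|f_m-y\|^2\ge a_m-\tfrac12(p^2+\rho_{m+1}^2)>a_{m+1},
$$
which proves the lemma.
\end{proof}

For growing blocks we use the following consequence. Let an infinite chain $\{f_m\}_{m\ge n}$ and a number $\lambda>0$ be given. Call a pair $(m,J)$ allowed if $m\ge n$, $J\subset(n,m]$ and
$$
k:=1+s_{m+1}-\sum_{j\in J}s_j\ge1.
$$
For such a pair define $p(m,J)\ge0$ by
\begin{equation}\label{pdef}
a_m-p(m,J)^2=\min_{t,\{c_j\}}\Big(\Big\|f_m-tf_n-\sum_{j\in J}c_jh_j\Big\|^2+\frac{\lambda^2t^2}k\Big).
\end{equation}

\begin{lem}\label{L2}
Let $\bs$ be nondecreasing and $(s_{n+1}-1)M\ge1$. Assume that
\begin{itemize}
\item[(a)] $|\ip{f_m}{z_j}|<\rho_{m+1}$ whenever $m\ge n$, $j>m+1$ and $s_j=s_{m+1}$;
\item[(b)] for each $j>n$, the supremum of $p(m,J)/\rho_{m+1}$ over allowed pairs with $j\notin J$ is less than $1$.
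\end{itemize}
Then there are an $M$-coherent $\D$, an element $f\in A_1(\D)$ and $c>0$ such that the residuals of the BSGA($\bs$) for $f$ are uniquely determined, and the $m$th residual equals $cf_m$ for all $m\ge n$.
\end{lem}

\begin{proof}
Let $e_1,e_2,\dots$ be orthonormal and orthogonal to the chain. Take $\lambda_1\ge\lambda$ so large that $B:=(a_n+\lambda_1^2)^{1/2}$ satisfies $a_n\le MB^2$. The set $\D_0:=\{(f_n+\lambda_1e_i)/B\}_{i\ge1}$ is $M$-coherent. Averaging its elements shows that $f_n\in\A_1(\D_0,B)$.

A combination of at most $k$ elements of $\D_0$ equals $tf_n+\lambda_1\sum d_ie_i$, where $t=\sum d_i$ and so $\sum d_i^2\ge t^2/k$. Hence $p(m,J,\Lambda)\le p(m,J)$, and (B) holds. Condition (A) holds strictly. For $j>m+1$ this is (a), and for $j\le m$ we have $|\ip{f_m}{z_j}|\le p(m,\{j\})<\rho_{m+1}$.

Apply Lemma \ref{L1}. Add to the dictionary orthonormal vectors $u_1,\dots,u_{N_n}$ orthogonal to all its elements, and put
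$$
f:=c\Big(f_n+\sum_ib_iu_i\Big),\qquad b_1>\dots>b_{N_n}>\|f_n\|,\qquad c:=\Big(B+\sum_ib_i\Big)^{-1}.
$$
Then $f\in A_1(\D)$. Each unused $u_i$ adds more to the squared norm of the projection than the whole old dictionary can. So the first $n$ iterations remove the $u_i$ in order and leave $cf_n$. After that the $u_i$ play no role.
\end{proof}

\section{Proofs}

We first recall Maurey's sampling argument (see \cite{P}). An element $f\in A_1(\D)$ is a limit of finite sums $\tilde f=\sum c_ig_i$ with distinct $g_i\in\D$ and $\sum|c_i|\le1$. Let $X$ equal $\operatorname{sign}(c_i)g_i$ with probability $|c_i|$ and $0$ otherwise. The mean $S_k$ of $k$ independent copies of $X$ lies in $\Sigma_k$, and
\begin{equation}\label{mau}
\mathbb ES_k=\tilde f,\qquad\mathbb E\|y-tS_k\|^2\le\|y-t\tilde f\|^2+t^2/k,\quad y\in H,\ t\in\mathbb R.
\end{equation}
Suppose that $0\le l\le m$ and $s_{m+1}>N_l$. A combination $\sum_{j\le l}t_jf_j$ of residuals equals $tf-G$, where $t=\sum t_j$ and $G\in\Sigma_{N_l}$. For $k=s_{m+1}-N_l$, the element $tS_k-G$ competes at iteration $m+1$. Letting $\tilde f\to f$ in (\ref{mau}), we obtain
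\begin{equation}\label{undo}
a_{m+1}\le\Big\|f_m-\sum_{j=0}^lt_jf_j\Big\|^2+\frac{(\sum_jt_j)^2}{s_{m+1}-N_l}.
\end{equation}
In particular, $a_1\le1/s_1$.

\medskip
\noindent{\bf Proof of Theorem \ref{const}.}
In all three parts, iterations $2,\dots,m$ are the PGA for $f_1$ with respect to $\D^s$. For the upper bounds it therefore suffices to estimate $f_1$.

(i) For distinct $\psi_1,\dots,\psi_l\in\D$ we have (see \cite[Lemma 2.1]{DET})
\begin{equation}\label{det}
(1-(l-1)M)\sum c_i^2\le\Big\|\sum c_i\psi_i\Big\|^2\le(1+(l-1)M)\sum c_i^2.
\end{equation}
Put $B:=(\Delta s)^{-1/2}$ and $k:=\lfloor\Delta(s-1)/2\rfloor$. Then $kM\le\Delta/2$ and $(k+1)^{-1/2}\le2B$. Take $\tilde f$ as above with $\|f-\tilde f\|\le B/2$. Write $\tilde f=u+f'$, where $u$ consists of the $k$ largest terms (all of them, if there are fewer).

As in \cite{LT}, split the terms of $f'$, in decreasing order of size, into groups of $s$. The coefficients of the first group have $\ell_2$-norm at most $(k+1)^{-1/2}$. For each later group the $\ell_2$-norm is at most $s^{-1/2}$ times the $\ell_1$-norm of the preceding group. By (\ref{det}), $f'\in\A_1(\D^s,3\sqrt2B)$.

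The vector $v:=u-h_1$ lies in $\Sigma_{s+k}$, and $\|v\|\le\|f_1\|+\|f'\|+B/2\le6B$. By (\ref{det}), the squares of its $s+k$ coefficients (some possibly zero) sum to at most $2\|v\|^2/\Delta$. Let $v'$ consist of its $k$ smallest terms. Since $k/(s+k)\le\Delta/2$, inequality (\ref{det}) gives $\|v'\|\le\sqrt2\|v\|$. Both $v'$ and $v-v'$ lie in $\Sigma_s$, so $v\in\A_1(\D^s,6(1+2\sqrt2)B)$. Hence $\tilde f-h_1=v+f'\in\A_1(\D^s,28B)$. Letting $\tilde f\to f$, we get the same for $f_1$.

(iii) Here $a_1\le3/s$. For $k=s-s_1$ we have $S_k-h_1\in\Sigma_s$ and $\mathbb E(S_k-h_1)=\tilde f-h_1$. By (\ref{mau}), $\mathbb E\|S_k-h_1\|\le3s^{-1/2}$ when $\tilde f$ is close to $f$. Hence $f_1\in\A_1(\D^s,3s^{-1/2})$.

(ii) The upper bound follows from $f_1=f-h_1\in\A_1(\D^s,2)$ and $\|f_1\|\le s^{-1/2}$.

For the lower bound put $\mu:=1/s$. Let $r_0,\dots,r_{m-1}$ be nonzero residuals of the PGA for some dictionary $\D'$, where $r_0\in A_1(\D')$ and $\|r_0\|^2\le\mu$. Define a chain by $f_j:=r_{j-1}/4$ for $1\le j\le m$ and $f_0:=f:=f_1+h_1$. Here $h_1\perp\D'$ is chosen so that $\|f\|^2=(1+\mu)/4$. Condition (A) holds for $f_1,\dots,f_{m-1}$ by the definition of the PGA. It holds for $f_0$ because $\|f_1\|<\rho_1$.

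Take orthonormal vectors $y,e_1,e_2,\dots$ orthogonal to the chain, and put
$$
u:=\frac{f/\|f\|+\sqrt\mu\,y}{\sqrt{1+\mu}},\qquad v:=\frac{\sqrt\mu\,f/\|f\|-y}{\sqrt{1+\mu}},\qquad g_i:=\sqrt\mu\,v+\sqrt{1-\mu}\,e_i.
$$
The vectors $u,v$ are orthonormal, and $\D_0:=\{u,g_1,g_2,\dots\}$ is $\mu$-coherent. Averaging the $g_i$ shows that $f=(u+\sqrt\mu\,v)/2\in A_1(\D_0)$.

All allowed triples have $J=\emptyset$. For $1\le i<m$, the inclusion $\D_0\subset\spn(f,y,e_1,e_2,\dots)$ gives
$$
p(i,\emptyset,\Lambda)\le\frac{|\ip{f_i}f|}{\|f\|}\le\frac{|\ip{r_{i-1}}{r_0}|}8\le\frac{\|r_{i-1}-r_i\|}8=\frac{\rho_{i+1}}2.
$$
For $i=0$, the squared distance from $f$ to the span of $u$ and any $s$ of the $g_l$ equals
$$
\frac\mu4\cdot\frac{1-\mu}{1-\mu+s\mu}\ge\frac\mu{12}>\frac\mu{16}\ge a_1.
$$
Thus (B) holds. Lemma \ref{L1} gives a dictionary of coherence at most $1/(s-1)$ and a realization with $\|f_m\|=\|r_{m-1}\|/4$. Finally, the mean of $s$ elements of an orthonormal basis shows that $\Gamma(l,s^{-1/2})\ge(s-l)^{1/2}/s$ for $l\le s$. This gives the last claim of (ii). \hfill$\Box$

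\medskip
\noindent{\bf Proof of Theorem \ref{slow}.}
(i) We follow the argument of \cite{DT}. Put $b_m:=1+\rho_1+\dots+\rho_m$. Since $\bs$ is nondecreasing, $h_1,\dots,h_m\in\Sigma_{s_{m+1}}$. Hence
$$
a_m=\ip{f_m}f-\sum_{j\le m}\ip{f_m}{h_j}\le\rho_{m+1}b_m.
$$
It follows that $a_{m+1}b_{m+1}=(a_m-\rho_{m+1}^2)(b_m+\rho_{m+1})\le a_mb_m$, so $a_mb_m\le1$. It also follows that $x_m:=a_mb_m^{-2}$ satisfies $x_{m+1}\le x_m(1-x_m)$, so $x_m\le1/(m+1)$ by induction. Thus $a_m^3=(a_mb_m)^2x_m\le1/(m+1)$.

(ii) We prescribe the inner products of the residuals by means of the following lemma. This is where $\alpha>1/6$ is used.

\begin{lem}\label{ker}
Let $1/6<\alpha<1/2$. There are $0<\delta<T$, $0<\theta<1$ and a smooth function $K$ on $[0,\infty)$ such that $K=1$ on $[0,\delta]$, $K=0$ on $[T,\infty)$,
\begin{equation}\label{Kder}
|K'(\tau)|\le2\alpha\theta e^{(\alpha-1/2)\tau},
\end{equation}
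and $e^{-\alpha|\tau|}(K(|\tau|)-2\alpha^2)$ is a positive definite function on $\mathbb R$.
\end{lem}

\begin{proof}
Put $\beta:=1/2-\alpha$. Since $\beta<2\alpha$, we can fix $A>1$ with $A\beta<2\alpha$. Let $\nu:=1/2+\beta/(A-1)$ and
$$
R_0(\tau):=Ae^{-|\tau|/2}-(A-1)e^{-\nu|\tau|}.
$$
Its Fourier transform satisfies
$$
\widehat R_0(\omega)=\frac A{1/4+\omega^2}-\frac{2(A-1)\nu}{\nu^2+\omega^2}\ge\frac{2\alpha}{1/4+\omega^2}.
$$
The function $K_0(\tau):=e^{\alpha\tau}R_0(\tau)$, $\tau\ge0$, has $K_0(0)=1$ and $K_0(\infty)=0$. Moreover,
$$
w(\tau):=-K_0'(\tau)=A\beta\big(e^{-\beta\tau}-e^{-(\nu-\alpha)\tau}\big).
$$
So $0\le w(\tau)\le A\beta e^{-\beta\tau}$, $w(0)=0$ and $\int_0^\infty w=1$.

Let $\chi$ be a smooth function that equals $1$ on $[2\delta,T-1]$, vanishes outside $[\delta,T]$, and is monotone on the two remaining intervals. Put
$$
K(\tau):=\int_\tau^\infty\chi w\Big/\int_0^\infty\chi w,\qquad R(\tau):=e^{-\alpha|\tau|}K(|\tau|).
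$$
Let $\delta\to0$ and $T\to\infty$. Then $\int\chi w\to1$, so eventually (\ref{Kder}) holds with some $\theta<1$. Also $\int|\chi'|w\to0$, because $w$ vanishes at $0$ and at $\infty$. Hence $K'\to K_0'$ and $K''\to K_0''$ in $L_1$, and $K\to K_0$ uniformly.

The function $U:=R-R_0$ is continuously differentiable at $0$, since $K-K_0$ and its derivative vanish there. Thus $U'$ is absolutely continuous, and $\|U\|_1+\|U''\|_1\to0$. Consequently $(1/4+\omega^2)\widehat U(\omega)\to0$ uniformly in $\omega$. For suitable $\delta$ and $T$ we get
$$
\widehat R(\omega)\ge\frac\alpha{1/4+\omega^2}\ge2\alpha^2\cdot\frac{2\alpha}{\alpha^2+\omega^2}.
$$
The right side is the Fourier transform of $2\alpha^2e^{-\alpha|\tau|}$.
\end{proof}

In the rest of this proof, $C$ denotes constants that depend only on $\alpha$ and $K$. Let $\eta>0$ satisfy $1+\eta\le\min(e^\delta,e)$; it will be decreased at the end. Condition (\ref{cond}) forces $s_m\to\infty$. Choose $n\ge1$ so that (\ref{cond}) holds for $m\ge n$ and $(s_{n+1}-1)M\ge1$. Then $N_j\le(1+\eta)N_{j-1}$ for $j>n$.

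For $x\le y$ we have $y^{-2\alpha}=(xy)^{-\alpha}e^{-\alpha\ln(y/x)}$. So Lemma \ref{ker} provides vectors $f_m$, $m\ge n$, with
\begin{equation}\label{gram}
\ip{f_i}{f_j}=N_j^{-2\alpha}K\big(\ln(N_j/N_i)\big),\qquad n\le i\le j.
\end{equation}
They form a chain, since $\ip{f_{j-1}}{f_j}=N_j^{-2\alpha}=a_j$. With $I_j:=[N_{j-1},N_j]$ we have
\begin{equation}\label{rho}
\rho_j^2=2\alpha\int_{I_j}x^{-2\alpha-1}dx.
\end{equation}
By the same lemma, the matrix (\ref{gram}) dominates $2\alpha^2(a_{\max(i,j)})_{i,j}$ as a quadratic form. The matrix $(a_{\max(i,j)})$ is the Gram matrix of a chain in which $f_m,h_m,\dots,h_{n+1}$ are mutually orthogonal for every $m$. Hence, for all real $t$ and $c_j$,
\begin{equation}\label{riesz}
\Big\|tf_m+\sum_{j=n+1}^mc_jz_j\Big\|^2\ge2\alpha^2\Big(t^2a_m+\sum_{j=n+1}^mc_j^2\Big).
\end{equation}

We now check the conditions of Lemma \ref{L2}. If $j>m+1$ and $s_j=s_{m+1}$, then $N_j\le e^\delta N_m$ by (\ref{cond}). So $\ip{f_m}{h_j}=\rho_j^2$ by (\ref{gram}), and $\rho_j<\rho_{m+1}$ by (\ref{rho}). This proves (a).

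Let $(m,J)$ be an allowed pair, so that $\sum_{j\in J}s_j\le s_{m+1}\le\eta N_m$. For $j\in J$, relations (\ref{Kder})--(\ref{rho}) and the Cauchy--Schwarz inequality give
$$
|\ip{f_m}{h_j}|\le2\alpha\theta N_m^{-\alpha-1/2}\int_{I_j}x^{-\alpha-1/2}dx\le\theta(2\alpha s_j)^{1/2}N_m^{-\alpha-1/2}\rho_j.
$$
Since $\rho_{m+1}^2\ge2\alpha(1+\eta)^{-2}s_{m+1}N_m^{-2\alpha-1}$, we obtain
\begin{equation}\label{bes}
\sum_{j\in J}\ip{f_m}{z_j}^2\le\theta^2(1+\eta)^2\rho_{m+1}^2.
\end{equation}

To pass from (\ref{bes}) to a projection, we show that the relevant $z_j$ are almost orthogonal. For $x\le y$,
$$
\Big|\frac{\partial^2}{\partial x\,\partial y}\,y^{-2\alpha}K\Big(\ln\frac yx\Big)\Big|=\frac{|(2\alpha K'-K'')(\ln(y/x))|}{x\,y^{2\alpha+1}}\le C(xy)^{-\alpha-1}.
$$
Integrate over $I_i\times I_j$, $i<j$, and use (\ref{rho}) and the Cauchy--Schwarz inequality. This gives $|\ip{z_i}{z_j}|\le C(\ell_i\ell_j)^{1/2}$, where $\ell_j:=\ln(N_j/N_{j-1})\le s_j/N_{j-1}$. Put
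$$
J_1:=\{j\in J:N_j>e^{-T}N_m\},\qquad J_2:=\{j\in J:N_j>e^{-2T-1}N_m\}.
$$
For $j\in J_2$ we have $N_{j-1}>e^{-2T-2}N_m$. Therefore $\sum_{j\in J_2}\ell_j\le C\eta$ and $\sum_{j\in J_2}\rho_j^2\le Ca_m$. The first bound shows that the Gram matrix of $\{z_j\}_{j\in J_2}$ differs from the identity by at most $C\eta$ in the Hilbert--Schmidt norm.

Let $v=tf_n+\sum_{j\in J}c_jz_j$, and assume that
\begin{equation}\label{alt}
N_m\ge e^{2T+1}N_n\qquad\text{or}\qquad t=0.
\end{equation}
Since $f_n=f_m+\sum_{n<j\le m}\rho_jz_j$, inequality (\ref{riesz}) gives
$$
t^2a_m+\sum_{j\in J}(c_j+t\rho_j)^2\le C\|v\|^2,\qquad\text{and so}\qquad\sum_{j\in J_2}c_j^2\le C\|v\|^2.
$$
Put $v_1:=\sum_{j\in J_1}c_jz_j$ and $b:=(\sum_{j\in J_1}c_j^2)^{1/2}$. Because $K=0$ on $[T,\infty)$, it follows from (\ref{gram}) and (\ref{alt}) that $v-v_1\perp f_m$. For the same reason $v_1$ is orthogonal to $tf_n$ and to all $z_j$ with $j\in J\setminus J_2$. Therefore
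$$
b^2-C\eta b\|v\|\le\ip v{v_1}\le\|v\|\|v_1\|\le(1+C\eta)b\|v\|.
$$
Hence $b\le(1+C\eta)\|v\|$, and (\ref{bes}) yields
$$
|\ip{f_m}v|=|\ip{f_m}{v_1}|\le\theta_1\rho_{m+1}\|v\|,\qquad\theta_1:=\theta(1+\eta)(1+C\eta).
$$
Fix $\eta$, depending only on $\alpha$, so small that $\theta_1<1$.

If $N_m\ge e^{2T+1}N_n$, we conclude that $p(m,J)\le\theta_1\rho_{m+1}$ for every $\lambda$. Only finitely many allowed pairs remain. For each of them the minimizing $t$ in (\ref{pdef}) tends to $0$ as $\lambda\to\infty$. So $p(m,J)$ tends to the norm of the projection of $f_m$ onto $\spn\{h_j\}_{j\in J}$, which is at most $\theta_1\rho_{m+1}$ by the case $t=0$. Thus (b) holds for large $\lambda$, and Lemma \ref{L2} completes the proof. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{geom}.}
Here constants may depend on $q$. Note that $N_m\asymp q^m$.

\emph{Upper bounds.} If $q>q_L$, then for large $m$
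\begin{equation}\label{res}
s_{m+1}-N_{m-L}\ge q^{m+1}\Big(1-\frac1{q^L(q-1)}\Big)-m\ge cq^m.
\end{equation}
Since $a_m\le1$, small $m$ are covered below by enlarging the constants. For $q>2$, inequality (\ref{undo}) with $l=m$ gives $a_{m+1}\le Cq^{-m}$.

For $q>q_1$ we use (\ref{undo}) with $l=m-1$. Since $\ip{f_m}{f_{m-1}}=a_m$,
$$
a_{m+1}\le\|f_m-\tfrac12f_{m-1}\|^2+Cq^{-m}=\tfrac14a_{m-1}+Cq^{-m}.
$$
So $y_m:=q^ma_m$ satisfies $y_{m+1}\le(q/2)^2y_{m-1}+C$. Thus $y_m$ is bounded for $q_1<q<2$, and $y_m=O(m)$ for $q=2$.

Now let $q_2<q\le1.48$. Put $\xi:=0.821$, $\kappa:=8/11$ and $u:=1/\kappa-\kappa=57/88$. Then
\begin{equation}\label{num}
q\xi^2<1,\qquad1+u^2-2u\xi<0.3560<0.3565<\kappa^2\xi^2.
\end{equation}
Consider the function
$$
\Pi(\zeta):=\frac{(1+\zeta/\kappa)(1-u\zeta)}{1+\kappa\zeta}=\sum_{l\ge0}\pi_l\zeta^l.
$$
We have $\pi_0=1$, $\pi_1=0$ and $\sum|\pi_l|<\infty$. On the unit circle $|\Pi(\zeta)|=|1-u\zeta|/\kappa$.

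Fix $n$. Put $Z_m:=\xi^{-m}f_m$ for $0\le m\le n$ and $Z_m:=0$ for all other integers $m$. Let $S:=\sum_m\|Z_m\|^2$. Apply (\ref{undo}) with $l=m-2$ and $t_j=-\pi_{m-j}\xi^{m-j}$, and use (\ref{res}) with $L=2$. We get
$$
\xi^2\|Z_{m+1}\|^2\le\Big\|\sum_{l\ge0}\pi_lZ_{m-l}\Big\|^2+C(q\xi^2)^{-m},\qquad0\le m<n.
$$
Sum over $m$ and use Parseval's identity. Since $\ip{Z_m}{Z_{m-1}}=\xi\|Z_m\|^2$ for $m\ge1$,
\begin{align*}
\kappa^2\xi^2(S-a_0)&\le\sum_{m\in\mathbb Z}\|Z_m-uZ_{m-1}\|^2+C(q\xi^2)^{-n}\\
&=(1+u^2)S-2u\xi(S-a_0)+C(q\xi^2)^{-n}.
\end{align*}
By (\ref{num}), $S\le C(q\xi^2)^{-n}$. Hence $a_n\le\xi^{2n}S\le Cq^{-n}$.

\emph{Lower bounds.} We use Lemma \ref{L2}. Choose $n\ge4$ so that $(s_{n+1}-1)M\ge1$ and $s_m$ increases strictly for $m>n$. Then (a) is vacuous. Our chains have the form $f_m=\sum_{j>m}\rho_jz_j$. For an allowed pair $(m,J)$ put
$$
J':=(n,m]\setminus J,\qquad Q:=1+\frac1{a_m}\Big(\sum_{j\in J'}\rho_j^2+\frac{\lambda^2}k\Big).
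$$
If the $z_j$ are orthonormal, the minimum in (\ref{pdef}) equals
\begin{equation}\label{orth}
a_m\min_t\big((1-t)^2+t^2(Q-1)\big)=a_m(1-1/Q).
\end{equation}

\emph{The example in (ii).} Take orthonormal $z_j$, and put $\rho_j^2:=(j-2)2^{-j}$ and $\lambda^2:=2^{n+2}$. Then $a_m=m2^{-m}$, and (\ref{orth}) gives
$$
\frac{p(m,J)^2}{\rho_{m+1}^2}=\frac{2m}{(m-1)Q}.
$$
We always have $k\le2^{m+2}$, and so $2^m\lambda^2/k\ge16$. If $J'$ contains an index $j\le m-1$, then $mQ\ge m+2(m-3)+16\ge3m$. If $J'=\emptyset$, then $k=1+2^{n+1}\le\lambda^2$, and $mQ\ge m+2^m\ge3m$. In both cases the above ratio is at most $8/9$.

In the remaining case $J'=\{m\}$ we have $mQ\ge2m+14$, and the ratio is at most $m^2/(m^2+6m-7)<1$. For a fixed $j>n$, such a pair has $j\notin J$ only if $m\le j$, which leaves finitely many pairs. Hence (b) holds, and $a_m\asymp\ln N_m/N_m$.

\emph{The examples in (iii).} Let $L\ge1$ and $1<q\le q_L$, and assume also that $n\ge L$. Let $0<x<1$ and $0<\epsilon\le1/8$. Take unit vectors $z_j$, $j>n$, with
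$$
\ip{z_j}{z_{j+1}}=\epsilon\sqrt x,\qquad\ip{z_j}{z_{j+2}}=-\epsilon,\qquad\ip{z_i}{z_j}=0\quad\text{for }|i-j|>2.
$$
They exist because this Gram matrix is within $4\epsilon$ of the identity in operator norm. Put $\rho_j^2:=(1-x)x^{j-1}$. For $n<j\le m$ we then have
\begin{equation}\label{band}
\ip{f_m}{z_j}=\begin{cases}-\epsilon\rho_{m+1},&j=m-1,\\0,&j\ne m-1.\end{cases}
\end{equation}
So the $f_m$ form a chain. Since $f_m\to0$, we get $a_m=x^m$ and $\rho_{m+1}^2=(1-x)a_m$. The minimum in (\ref{pdef}) is at least $1-4\epsilon$ times the quantity (\ref{orth}). Therefore
\begin{equation}\label{pert}
p(m,J)^2/a_m\le1/Q+4\epsilon.
\end{equation}
We distinguish three cases.

\emph{Case 1: $J'=\{m-L,\dots,m\}$.} Put $l:=m-L-1$. The span of $f_n$ and $\{h_j\}_{j\in J}$ is the span of $f_l$ and $V:=\spn\{z_j:n<j\le l\}$. Since $l\le m-2$, relation (\ref{band}) gives $f_m\perp V$ and
$$
\ip{f_m}{f_l}=a_m-\epsilon\rho_{m-1}\rho_{m+1}=a_m\Big(1-\epsilon\frac{1-x}x\Big).
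$$
It also gives $\|P_V(f_l)\|^2\le\epsilon^2\rho_{l+1}^2/(1-4\epsilon)\le2\epsilon^2a_l$. Dropping the last term in (\ref{pdef}), we obtain
\begin{equation}\label{c1}
\frac{p(m,J)^2}{a_m}\le\frac{\ip{f_m}{f_l}^2}{a_m\|f_l-P_V(f_l)\|^2}\le\frac{x^{L+1}}{1-2\epsilon^2}\Big(1-\epsilon\frac{1-x}x\Big)^2.
\end{equation}

\emph{Case 2: $|J'|\ge L+1$ and $J'\ne\{m-L,\dots,m\}$.} Then $J'$ contains an index $j\le m-L-1$ and at least $L$ other indices. Since $\rho_j$ decreases,
$$
Q\ge x^{-L}+(1-x)x^{-L-2}=x^{-L-1}\big(1+(1-x)^2/x\big).
$$
By (\ref{pert}),
\begin{equation}\label{c2}
\frac{p(m,J)^2}{a_m}\le\frac{x^{L+1}}{1+(1-x)^2/x}+4\epsilon.
\end{equation}

\emph{Case 3: $|J'|\le L$.} Then $\sum_{j\in J}s_j\ge N_{m-L}-N_n$. Since $q^L(q-1)\le1$,
$$
k\le2+N_n+q^{m+1}-\frac{q^{m-L+1}-q}{q-1}\le2+N_n+\frac q{q-1}.
$$
This bound does not depend on $m$, and $Q\ge\lambda^2/k$. So for large $\lambda$ inequality (\ref{c2}) holds in this case too.

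At $x=1/q_L$ we have $x^{L+1}=1-x$. Hence, for this $x$ and a small fixed $\epsilon>0$, the right sides of (\ref{c1}) and (\ref{c2}) are both strictly less than $1-x$. By continuity this remains true for some $x\in(1/q_L,1)$ that depends only on $L$. With this $x$, condition (b) holds.

Put $q_L':=1/x$. For $q_L'<q\le q_L$, Lemma \ref{L2} gives an example in which the error has order
$$
x^{m/2}\asymp N_m^{-\alpha},\qquad\alpha=\frac{\ln q_L'}{2\ln q}<\frac12.
$$
The theorem is proved. \hfill$\Box$

\end{document}
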